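# How inexact must a master problem be? A sharp threshold for two-stage robust allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact column-and-constraint generation (i-C&CG) solves its master problems only to a relative gap. We determine which gaps are affordable when bounded jobs are allocated to identical rooms with a fixed convex piecewise linear cost, as in robust and distributionally robust operating room scheduling. Suppose that the scenarios span a space of fixed dimension $K$, and that the largest workload $W$ is within a constant factor of the worst-case expected workload. Then a gap of $O(W^{-1/K}\log^3W)$ can be attained and certified in polynomial time. Unless the room cost makes a single room always optimal, a gap of $W^{-1/K-\delta}$ is NP-hard to attain for every $\delta>0$. Under the exponential time hypothesis, it also requires time nearly exponential in $W$. We deduce an approximation scheme with running time $2^{\tilde O(\varepsilon^{-K})}$ times a polynomial, whose exponent $K$ is optimal under the same conditions.

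## 1. Introduction

In two-stage robust optimization (RO), a decision is fixed in advance and then corrected at a cost once the scenario is known. The standard exact algorithm is column-and-constraint generation (C&CG) [24], which alternates between a master problem over finitely many scenarios and a subproblem that supplies a new one. With integer first-stage variables, the master problem is often the bottleneck.

Several methods therefore stop the master solver early. Tönissen et al. [21] adapt its tolerance. Tsang, Shehadeh and Curtis [22] introduced the i-C&CG method, which accepts a relative gap or a time limit, tightens it by backtracking, and converges finitely. Goerigk et al. [13] propagate gaps between the master and second-stage problems. In the operating room experiments of [22], exact C&CG stalls on early master problems, and small tolerances help greatly.

The guarantees in this literature show that inexactness is safe. They do not say how much inexactness makes a master problem tractable, how this amount changes as scenarios accumulate, or what a longer time limit can buy.

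We answer these questions, up to arbitrarily small changes in the exponents, for the allocation of bounded jobs to identical rooms. This class contains the main benchmark of [22]. Let $W$ be the workload, and let the scenario matrix have rank at most a fixed number $K$. Under the assumptions of Section 2, the worst-case picture is as follows, with polynomial factors omitted.

| Relative gap | Time |
|---|---|
| at least a constant times $W^{-1/K}\log^3W$ | polynomial (Theorem 6) |
| $W^{-1/K-\delta}$ | NP-hard, and not $2^{O(W^{1-\delta})}$ under the exponential time hypothesis (Theorem 10) |
| $W^{-c}$, for any constant $c$ | $2^{O(W\log W)}$ (Proposition 7) |

The middle row excludes room costs for which a single room is always optimal. Thus the transition is abrupt: slightly below $W^{-1/K}$, a master problem is nearly as hard as it is at any gap $W^{-c}$.

The closest earlier results concern deterministic scheduling. With one scenario, the overtime problem is a form of extensible bin packing [7], and our main interest is $K\ge2$. Related vector problems have approximation schemes in fixed dimension [4, 12]. For makespan in dimension $K$, Bansal et al. [1] obtain time $\exp(\varepsilon^{-O(K\log\log K)})$ and exclude $\exp(o(\varepsilon^{-K/3}))$ under the exponential time hypothesis (ETH). Our construction raises their exponent $K/3$ to $K-\delta$. We know of no earlier result that locates the polynomial-time threshold for $K\geq 2$.

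The algorithm combines binary splittings, as in Dyckhoff's one-cut model [10], with the repeated halving of Karmarkar and Karp [18]. Containers and hierarchies of slots also appear in one-dimensional bin packing [15, 25, 26]. The lower bound uses Behrend's convexity argument [2] and builds on ideas from the one-dimensional reductions of [5, 6].

Section 2 states the problem. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 the consequences. Auxiliary proofs are in the appendices.

## 2. Master Problem and Assumptions

Let $I$ be a set of $n\ge2$ jobs and $R$ a set of identical rooms. An *allocation* opens $m\in\{1,\dots,|R|\}$ rooms and partitions $I$ into possibly empty sets $I_1,\dots,I_m$. An open room with load $t$ costs $g(t)$, which includes its opening cost and its second-stage cost.

A finite set $\mathcal S$ indexes scenarios $\xi^s\in\mathbb Q^I_+$ of job durations. Let $\mathcal P$ be a nonempty polytope of probability vectors on $\mathcal S$, given by linear inequalities. The master problem is

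$$
\upsilon^\star=\min_{m,\;I_1,\dots,I_m}\ \max_{p\in\mathcal P}\ \sum_{s\in\mathcal S}p_s\sum_{r=1}^m g\Big(\sum_{i\in I_r}\xi_i^s\Big). \tag{1}
$$

When $\mathcal P$ is the whole simplex, this is the C&CG master problem of a two-stage RO model. Write $W_s=\sum_i\xi^s_i$ and define the *workload* $W=\max\{2,\max_sW_s\}$. We make four assumptions.

1. The function $g:[0,\infty)\to(0,\infty)$ is fixed, rational, convex and piecewise linear. It is affine on $[1,\infty)$ with slope $\sigma>0$.
2. All durations lie in $[0,1]$.
3. The scenarios span a space of dimension at most a fixed number $K\ge1$. This holds if $|\mathcal S|\le K$, but $|\mathcal S|$ is otherwise unrestricted.
4. For a fixed $\kappa\ge1$, some $p\in\mathcal P$ satisfies $\kappa\sum_sp_sW_s\ge\max_sW_s$. In the robust case, this holds with $\kappa=1$.

Constants and polynomials may depend on $g$, $K$ and $\kappa$. Logarithms have base 2. To *certify a gap* $\varepsilon$ is to return an allocation of cost $U$ and a number $L\le\upsilon^\star$ with $(U-L)/U\le\varepsilon$, as required in [22].

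If $g(t)/t$ is nonincreasing, then $g$ is subadditive and a single room is optimal. Otherwise, we call $g$ *nondegenerate*.

**Remark 1.** In operating room scheduling [8, 22, 23], $g(t)=c^{\mathrm f}+c^{\mathrm v}(t-T)^+$. This is nondegenerate exactly when $c^{\mathrm v}T>c^{\mathrm f}$. Minimizing over the moment multipliers in the distributionally robust master problem of [22] gives (1), by linear programming duality. Here $\mathcal P$ consists of the distributions on $\mathcal S$ that satisfy the moment conditions, provided that one exists. We can take $\kappa$ to be the ratio of the total maximum duration to the total mean duration.

Associate with job $i$ the vector $a_i=(\xi_i^s)_{s\in\mathcal S}$. These vectors span a subspace $F\subseteq\mathbb R^{\mathcal S}$ of dimension at most $K$. Throughout, $\|\cdot\|$ is the maximum norm. The following estimates are proved in Appendix A.

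**Proposition 1.** *We have $\sum_i\|a_i\|\le KW$ and $\upsilon^\star=\Omega(W)$. An optimal allocation opens at most $C_0W$ rooms, for a constant $C_0$.*

## 3. Solving the Master Problem Inexactly

We build each room by merging groups of jobs two at a time. A room may hold many jobs, but a merge involves only three load vectors, so merges of different sizes can be rounded separately. Section 3.1 describes the method, Section 3.2 analyzes it, and Section 3.3 treats smaller gaps.

### 3.1. The method

Let $\eta$ be the largest power of two not exceeding $1/n$. Starting from $G_0=\{0\}$, let $G_i$ be a maximal $(\eta/n)$-separated subset of $G_{i-1}\cup(G_{i-1}+a_i)$, and put $G=G_n$. Every point of $G$ is the load vector of a set of jobs. By induction, every such load vector is within $\eta$ of $G$. A volume argument gives $|G_i|\le(1+2Wn/\eta)^K$, which is polynomial in $n$. The *label* of a set of jobs is a fixed nearest point of $G$ to its load vector. Let $\hat a_i$ be the label of $\{i\}$.

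For $a\ge0$, write $\bar a=\min\{a,1\}$ coordinatewise. Define $f(t)=\sigma t-g(t)$ on $[0,1]$. Then $f$ is nondecreasing, $f(0)<0$, and $f$ is $\lambda$-Lipschitz for a constant $\lambda\ge1$. Moreover, $g(t)=\sigma t-f(\bar t)$ for all $t\ge0$. Hence an allocation with load vectors $y_1,\dots,y_m$ has cost

$$
\sigma W_s-\sum_{r=1}^m f(\bar y_{rs}) \tag{2}
$$

in scenario $s$.

A *merge* is a triple $(a,b,c)\in G^3$ with $\|a+b-c\|\le3\eta$. Its inputs are $a$ and $b$, and its output is $c$. We introduce a variable $u_{abc}$ for each merge, and a variable $v_a$ for the number of rooms with label $a\in G$.

The *level* of a merge is the least power of two $h\ge\max\{\eta,\|a\|,\|b\|,\|c\|\}$. The level of a room label $a$ is the least power of two $h\ge\max\{1,\|a\|\}$. All levels are below $2W$. A *class* consists of all merge variables of one level, or of all room variables of one level.

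Let $[a]$ denote a unit mass at $a$, and put $B=\max\{8K,C_0\}$. Our relaxation is

$$
\begin{aligned}
\Lambda=\min_{u,v\ge0}\quad&\max_{p\in\mathcal P}\ \sum_sp_s\Big(\sigma W_s-\sum_av_af(\bar a_s)\Big)\\
\text{s.t.}\quad&\sum_i[\hat a_i]+\sum_{a,b,c}u_{abc}\big([c]-[a]-[b]\big)-\sum_av_a[a]=0,\\
&1\le\sum_av_a\le|R|,\\
&\text{the variables of each class of level }h\text{ sum to at most }BW/h.
\end{aligned}\tag{3}
$$

The first constraint balances supply and demand at every point of $G$. Dualizing the inner maximum makes (3) a linear program of polynomial size.

> **Algorithm 1: Inexact solution of the master problem**
>
> 1. **Relaxation.** Solve (3), record an optimal solution $(u,v)$, and set $L\leftarrow\Lambda-\lambda$.
> 2. **Rounding.** Round each class by Proposition 4, obtaining integer vectors $(\hat u,\hat v)$. If no room remains, add one room with label $0$.
> 3. **Assembly.** Turn $(\hat u,\hat v)$ into an allocation by Proposition 5. Return this allocation, its cost $U$, and $L$.

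### 3.2. Theoretical properties

We begin with the validity of the lower bound.

**Proposition 2.** *Problem (3) is feasible, and $L\le\upsilon^\star$.*

*Proof.* Take an optimal allocation. It has no empty open room, since $g(0)>0$. In each room, start from singletons and repeatedly join the two groups whose load vectors have the smallest norms. Replacing groups by their labels gives merges and rooms that satisfy the first two constraints. By (2), their objective value is at most $\upsilon^\star+\lambda n\eta\le\upsilon^\star+\lambda$.

It remains to check the class constraints. Fix $\theta>0$ and consider the first join in room $r$ that produces a load of norm greater than $\theta$. At that moment, all groups but at most one have norm greater than $\theta/2$. So at most $2\sum_{i\in I_r}\|a_i\|/\theta$ joins remain, including this one. By Proposition 1, at most $2KW/\theta$ joins in total produce a load of norm greater than $\theta$.

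A merge of level $h\ge4\eta$ involves a group of norm greater than $h/2-\eta\ge h/4$. Loads are nonnegative, so the output group also has norm greater than $h/4$. Hence there are at most $8KW/h$ such merges. For $h\le2\eta$, the bound $n\le2/h$ suffices. Similarly, there are at most $4KW/h$ rooms of level $h\ge2$, and at most $C_0W$ rooms of level 1. ∎

We measure errors in the pseudometric $\operatorname{dist}(a,b)=\|\bar a-\bar b\|$. Put

$$
\omega(h)=\begin{cases}h,&h\le1,\\ h^{1-1/K}\log(2h),&h>1.\end{cases}
$$

The next statement is proved in Appendix B. Its saving for $h>1$ is what allows us to handle heavily loaded rooms.

**Proposition 3.** *For each level $h$ and integer $N\ge1$, the set $\{a\in G:\|a\|\le h\}$ can be partitioned in polynomial time into at most $N$ cells of dist-diameter $O(\omega(h)N^{-1/K})$.*

For a finitely supported signed measure $\pi$ on $\mathbb R_+^{\mathcal S}$, define the seminorm

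$$
\|\pi\|_*=\sup\Big\{\sum_a\pi(a)\varphi(a):\ \varphi(0)=0,\ \varphi\text{ is 1-Lipschitz for dist}\Big\}.
$$

Attach to each variable $e$ of (3) its measure $\pi_e$, namely $[c]-[a]-[b]$ for a merge and $-[a]$ for a room.

**Proposition 4.** *Let $w\ge0$ be a vector on a class of level $h$, with $\sum_ew_e\le\mu$ and $\mu\ge1$. In polynomial time, one can find an integer vector $\hat w\ge0$ on that class such that $\sum_e\hat w_e\le\sum_ew_e$ and*

$$
\Big\|\sum_e(\hat w_e-w_e)\pi_e\Big\|_*=O\big(\omega(h)\,\mu^{1-1/K}\log(2\mu)\big).
$$

*Proof.* Maintain an integer part, initially zero, and a remainder $x$, initially $w$. Let $\mu'=\sum_ex_e$.

While $\mu'\ge4$, apply Proposition 3 with $N=\lfloor\mu'/2\rfloor-1\ge\mu'/6$. Consider the vectors $x'\ge0$ of sum $\mu'$ for which $\sum_e(x'_e-x_e)\pi_e$ has zero net mass on every cell. This system is feasible and has at most $N+1$ equations. Choose a basic solution $x'$, which has at most $\mu'/2$ nonzero entries.

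The measure $\sum_e(x'_e-x_e)\pi_e$ has total variation at most $6\mu'$. Since its net mass on each cell is zero, its seminorm is at most $6\mu'$ times the largest cell diameter. This is $O(\omega(h)\mu^{1-1/K})$.

Add $\lfloor x'\rfloor$ to the integer part and keep $x'-\lfloor x'\rfloor$ as the remainder. The new remainder has sum at most $\mu'/2$, so there are at most $\log\mu$ rounds. When $\mu'<4$, discard the remainder, at an error of at most $12\min\{h,1\}\le12\,\omega(h)$.

Each round multiplies the common denominator by the determinant of an integer matrix with bounded entries, so all encoding lengths remain polynomial. ∎

After rounding, supply and demand no longer balance, and the merges may form cycles. We can nevertheless recover an allocation.

**Proposition 5.** *Suppose that integer vectors $(\hat u,\hat v)\ge0$ describe at most $n$ merges and $m\ge1$ rooms, with room labels $z_1,\dots,z_m$. Let $\hat\pi$ be the left side of the balance constraint at $(\hat u,\hat v)$. In polynomial time, one can allocate the jobs to these rooms so that their load vectors satisfy*

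$$
\sum_{r=1}^m\big\|(\bar z_r-\bar y_r)^+\big\|\le\|\hat\pi\|_*+4.
$$

*Proof.* Call jobs and merge outputs *supplies*, and call rooms and merge inputs *demands*. Add dummies with label $0$ to the smaller side. By Kantorovich–Rubinstein duality and the integrality of the assignment problem, a minimum-cost perfect matching for dist has cost $\|\hat\pi\|_*$.

Starting at a room, follow its matching edge to a supply. If that supply is a merge output, continue from both inputs of the merge. Each supply is matched to only one demand, and rooms have no outputs. So no merge is reached twice, and we obtain disjoint finite trees. Give each room the jobs in its tree.

For a supply or demand in a tree, let $z$ be its label and $y$ the total load of the jobs at or below it. Its *deficit* is $\|(\bar z-\bar y)^+\|$. The deficit is at most $\eta$ at a job and is zero at a dummy. Passing from a supply to its matched demand increases the deficit by at most the cost of that edge. Since

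$$
\overline{a+b}=\min\{\bar a+\bar b,1\},
$$

the deficit of a merge output is at most $3\eta$ plus the deficits of its two inputs.

By induction, the room deficits sum to at most $\|\hat\pi\|_*+4n\eta\le\|\hat\pi\|_*+4$. Finally, put all remaining jobs in the first room. This increases no deficit. ∎

**Theorem 6.** *Under assumptions 1–4, Algorithm 1 runs in polynomial time and certifies a gap of $O(W^{-1/K}\log^3W)$.*

*Proof.* Each step takes polynomial time. Let $E$ be the sum of the errors in Proposition 4 over all classes, where we take $\mu=BW/h$. A level $h\le1$ contributes

$$
O\big(W^{1-1/K}h^{1/K}\log(2BW/h)\big),
$$

and these terms sum to $O(W^{1-1/K}\log W)$. Each of the $O(\log W)$ levels $h>1$ contributes $O(W^{1-1/K}\log^2W)$. Therefore $E=O(W^{1-1/K}\log^3W)$.

Taking total mass in the balance constraint gives $\sum u+\sum v=n$, so $\sum\hat u\le n$. We also have $1\le\sum\hat v\le\sum v\le|R|$, even if a room with label $0$ was added. Such a room changes no seminorm. Thus Proposition 5 applies with $\|\hat\pi\|_*\le E$.

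Fix a scenario $s$. The function $a\mapsto(f(\bar a_s)-f(0))/\lambda$ is 1-Lipschitz and vanishes at zero. Since $f(0)<0$,

$$
\sum_a(\hat v_a-v_a)f(\bar a_s)\ \ge\ -\lambda E+f(0)\sum_a(\hat v_a-v_a)\ \ge\ -\lambda E.
$$

By (2), Proposition 5 and the monotonicity of $f$, the cost of the allocation in scenario $s$ is at most

$$
\sigma W_s-\sum_av_af(\bar a_s)+\lambda(2E+4).
$$

Hence $U-L\le\lambda(2E+5)$. The bound $L$ is valid by Proposition 2, and $U\ge\upsilon^\star=\Omega(W)$ by Proposition 1. ∎

**Remark 2.** The master problem in [22] also constrains the objective to be at least a number $\overline L$. Replacing $U$ and $L$ by $\max\{U,\overline L\}$ and $\max\{L,\overline L\}$ handles this constraint without increasing the gap.

### 3.3. A variant for smaller gaps

Smaller gaps can be reached by the standard approach for few machines, which combines dynamic programming for large jobs with linear programming for small ones (cf. [17]). Appendix C gives the proof.

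**Proposition 7.** *Under assumptions 1–4, every gap $\varepsilon\in(0,1)$ can be certified in time $(W/\varepsilon)^{O(W)}$ times a polynomial.*

## 4. Hardness Below the Threshold

We encode a formula with $M$ clauses in $O(M)$ rooms, using integer durations only slightly larger than $M^{1/K}$. If the formula is unsatisfiable, a constant fraction of the rooms must miss their target load, up to rooms that miss it by proportionally more.

We use the following form of the quasilinear PCP theorem [9], combined with the degree reduction of [20].

> There are constants $D\ge2$ and $\gamma_0>0$ and a polynomial-time map from 3SAT formulas with $\nu$ clauses to 3SAT formulas $\Psi$ with $M=\nu(\log\nu)^{O(1)}$ clauses, in which each variable occurs at most $D$ times. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates at least $\gamma_0M$ clauses of $\Psi$.

Under ETH, 3SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [16].

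### 4.1. An orientation problem

Consider a loopless multigraph with integer edge weights $w_e$ and vertex targets $t_v$. An orientation *satisfies* $v$ if the edges pointing to $v$ have total weight $t_v$. Put $\Delta=3D+1$.

**Proposition 8.** *From $\Psi$, one can construct in polynomial time such a multigraph with $\Theta(M)$ vertices, degrees at most $\Delta$, weights in $\{1,\dots,D\}$, targets in $\{0,\dots,\Delta D\}$, and $\sum_vt_v=\sum_ew_e$. If $\Psi$ is satisfiable, some orientation satisfies every vertex. Otherwise, every orientation leaves at least $\gamma M$ vertices unsatisfied, for a constant $\gamma>0$.*

*Proof.* We start from a gadget like the one used for graph balancing in [11]. The base graph has a vertex for each literal and each clause. Join each clause to its literals by edges of weight 1, and join complementary literals by an edge of weight $D$. Let $r_v=1$ for a clause. For a literal, let $r_v$ be the number of clauses containing it. The total weight $b_v$ at a vertex satisfies $r_v\le b_v\le2D$.

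Given a satisfying assignment, point each edge between complementary literals to the true one. Point each other edge to its clause if its literal is true, and to its literal otherwise. Every vertex $v$ then receives weight at least $r_v$.

Conversely, given an orientation, declare the head of each edge between complementary literals true. Suppose that a clause and all its literals receive their required weights. The clause receives an edge from some literal, and that literal must then receive the edge from its complement. So the clause is satisfied. Thus, if $\Psi$ is unsatisfiable, at least $\gamma_0M/D$ vertices receive less than $r_v$.

To obtain equalities, take a second copy of the base graph and join each $v$ to its copy $v'$ by $2D$ parallel edges of weight 1. Set $t_v=r_v+2D$ and $t_{v'}=b_v-r_v$. These targets sum to the total edge weight.

Suppose that each $v$ receives $r_v+j_v$ in the base graph, with $j_v\ge0$. Reverse the orientation in the copy and point exactly $j_v$ of the parallel edges to $v'$. This satisfies every vertex. Conversely, a satisfied vertex $v$ of the first copy receives at least $r_v$ from base edges. The claim follows with $\gamma=\gamma_0/D$. ∎

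### 4.2. Short labels that identify neighborhoods

We next make the edges at each vertex recognizable from the sum of their labels. To obtain the exponent $1/K$, a label may use only slightly more than $\log M$ bits.

**Proposition 9.** *Fix an integer $\ell\ge2$. In polynomial time, one can subdivide the multigraph so that it retains the properties in Proposition 8, with $\gamma$ halved, and assign labels $\psi(e)\in\mathbb Z_+^{\ell+\Delta+1}$ with the following properties. Implicit constants may depend on $\ell$.*

*(a) The first $\ell$ coordinates are less than an integer $b=O(M^{1/\ell})$, and the others are $O(b^{2\Delta})$.*

*(b) Let $v$ have degree $d$. If edges $e_1,\dots,e_d$, with repetition allowed, satisfy $\sum_j\psi(e_j)=\sum_{e\ni v}\psi(e)$, then they are exactly the edges at $v$.*

*Proof.* Give the vertices distinct addresses in $\{0,\dots,b-1\}^\ell$, with $b$ as small as possible. Split the edges into at most $2\Delta-1$ matchings, and choose a first endpoint for each edge. For each matching, extend the map from first to second endpoints to a permutation of all addresses.

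By Beneš' theorem [3], every such permutation is a composition of $2\ell-1$ permutations, each of which alters only one prescribed coordinate. The factors can be found in polynomial time. Replace each edge by a path of $2\ell-1$ edges of the same weight, and give the vertices of the path the successive addresses produced by these factors. The target of each interior vertex is that weight.

A path is consistently oriented exactly when all its interior vertices are satisfied. So an orientation satisfying all vertices extends to the subdivision. Conversely, given an orientation of the subdivision, orient each original edge along its path if that path is consistent, and arbitrarily otherwise. An unsatisfied original vertex is either unsatisfied in the subdivision or an end of a path with an unsatisfied interior vertex. This loses a factor of at most two. The other properties in Proposition 8 are immediate.

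The *tag* of a new edge records its matching, its position on the path, and the values of the prescribed coordinate before and after the step. Number the tags by positive integers of size $O(b^2)$. Let $\tau_e$ be the tag of $e$, and let $x_e$ be the address of its first endpoint. Paths from one matching have distinct addresses at each position, so the pair $(\tau_e,x_e)$ determines $e$. Define

$$
\chi(x)=(x,\|x\|_2^2),\qquad \psi(e)=\big(\chi(x_e),\tau_e,\tau_e^2,\dots,\tau_e^\Delta\big).
$$

Property (a) is clear. Note that the change in $\chi$ from the first to the second endpoint of an edge depends only on its tag.

For (b), let $e'_1,\dots,e'_d$ be the edges at $v$, and let $x$ be the address of $v$. The first $d$ power sums determine a multiset of $d$ numbers. So after reordering, $e_j$ and $e'_j$ have the same tag. Let $y_j$ be the address of the first endpoint of $e_j$ if $v$ is the first endpoint of $e'_j$, and of its second endpoint otherwise. Then

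$$
\chi(y_j)-\chi(x_{e_j})=\chi(x)-\chi(x_{e'_j}). \tag{4}
$$

Summing over $j$ gives $\sum_j\chi(y_j)=d\,\chi(x)$. Consequently,

$$
\sum_j\|y_j-x\|_2^2=\sum_j\|y_j\|_2^2-2x^\top\sum_jy_j+d\|x\|_2^2=0.
$$

Thus $y_j=x$ for every $j$. Now (4) gives $x_{e_j}=x_{e'_j}$, and hence $e_j=e'_j$. ∎

### 4.3. The lower bound

The following theorem applies even to algorithms that return no lower bound.

**Theorem 10.** *Fix a nondegenerate $g$ satisfying assumption 1, an integer $K\ge1$, and $\delta\in(0,1)$. It is NP-hard to find an allocation for (1) whose cost $U$ satisfies*

$$
(U-\upsilon^\star)/U\le W^{-1/K-\delta}.
$$

*Under ETH, this cannot be done in time $2^{O(W^{1-\delta})}$ times a polynomial. Both statements hold for instances with $K$ scenarios of equal workload and durations in $[0,1]$, and for any choice of $\mathcal P$ that contains the uniform distribution.*

*Proof.* Since $g$ is nondegenerate, one of its affine pieces has a negative intercept. Let $T\in(0,1]$ be the left end of the first such piece. The ratio $g(t)/t$ is nonincreasing up to $T$, and the slope of that piece exceeds $g(T)/T$. Hence, for a constant $c>0$,

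$$
g(t)\ge\frac{g(T)}{T}\,t+c\,(t-T)^+\qquad(t\ge0). \tag{5}
$$

*Construction.* Choose a multiple $\ell$ of $K$ with $2\Delta(\Delta+2)/\ell\le\delta/2$, and apply Proposition 9. Let $|R|=\Theta(M)$ be the number of vertices.

Each edge $e$ gives a *light* job with code $(\psi(e),0)$ and a *heavy* job with code $(\psi(e),w_e)$. Each vertex $v$ gives an *anchor* job with code $z_v=(\sum_{e\ni v}\psi(e),t_v)$. For some integer $b'=O(b^{2\Delta})$, every anchor code and every sum of at most $\Delta$ edge-job codes lies in the box

$$
\{0,\dots,\Delta b-1\}^\ell\times\{0,\dots,b'-1\}^{\Delta+2}.
$$

Split the first $\ell$ coordinates into $K$ equal blocks. Let $\Phi_k(z)$ be the mixed-radix number whose digits are the $k$th block and the last $\Delta+2$ coordinates of $z$. The map $(\Phi_1,\dots,\Phi_K)$ is linear, and it is injective on the box. On the box, we also have $0\le\Phi_k<A$, where

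$$
A=(\Delta b)^{\ell/K}(b')^{\Delta+2}=O(M^{1/K+\delta/2}).
$$

Put $Z=4(\Delta+1)A$ and measure time in units of $T/Z$. In scenario $k$, an edge job with code $z$ lasts $A+\Phi_k(z)$ units, and anchor $v$ lasts $Z-\deg(v)A-\Phi_k(z_v)$ units. All durations are at most $Z$, and anchors last more than $3Z/4$.

The edge-job codes and the anchor codes have the same sum, since $\sum_vt_v=\sum_ew_e$. So every scenario has total duration $|R|Z$, and $W=\Theta(M)$.

*Satisfiable case.* Take an orientation that satisfies all vertices. Give room $v$ its anchor, the heavy job of each edge pointing to $v$, and the light job of each other edge at $v$. All loads equal $Z$, so $\upsilon^\star\le|R|g(T)$.

*Unsatisfiable case.* Consider any allocation, and regard closed rooms as having load zero. Call $v$ *good* if the room containing its anchor has load $Z$ in every scenario. Such a room contains no second anchor. If its edge jobs have codes $z_1,\dots,z_j$, then for every $k$,

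$$
jA+\Phi_k(z_1+\dots+z_j)=\deg(v)A+\Phi_k(z_v). \tag{6}
$$

The right side is less than $(\deg(v)+1)A$, so $j\le\deg(v)\le\Delta$. The sum of the codes therefore lies in the box. It follows that $j=\deg(v)$ and $z_1+\dots+z_j=z_v$. By Proposition 9(b), the room contains exactly one job from each edge at $v$. The weights of its heavy jobs sum to $t_v$.

Point an edge toward a good endpoint if that endpoint holds its heavy job, and away from it otherwise. If both endpoints are good, they hold different jobs, so the two instructions agree. Orient the other edges arbitrarily. Every good vertex is satisfied, and so at least $\gamma M/2$ vertices are not good.

Let $y_{rk}$ be the integer load of room $r$ in scenario $k$. A room containing the anchors of $j\ge1$ vertices that are not good has $\sum_k|y_{rk}-Z|\ge j$. For $j=1$, this follows from integrality. For $j\ge2$, it follows from $(3j/4-1)Z\ge j$. In each scenario, the deviations from $Z$ sum to zero. Therefore

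$$
\sum_{k=1}^K\sum_{r\in R}(y_{rk}-Z)^+\ge\gamma M/4.
$$

Using (5) and the uniform distribution, we obtain

$$
\upsilon^\star\ge|R|g(T)+\frac{cT}{Z}\cdot\frac{\gamma M}{4K}\ge\Big(1+\frac{c'}{A}\Big)|R|g(T)
$$

for a constant $c'>0$.

Since $W^{-1/K-\delta}=o(1/A)$, an allocation with the stated accuracy distinguishes the two cases for large $M$. This proves NP-hardness. The ETH statement follows from $W^{1-\delta}=o(\nu)$. ∎

The expression $W^{-1/K}$ becomes constant when $K$ is of order $\log W$. A simpler labeling, given in Appendix D, shows that a constant gap is indeed hard at that point.

**Proposition 11.** *For each nondegenerate $g$ satisfying assumption 1, there is an $\varepsilon_0>0$ such that attaining $(U-\upsilon^\star)/U\le\varepsilon_0$ is NP-hard for robust master problems with $O(\log W)$ scenarios and durations in $[0,1]$.*

## 5. Consequences

We first express the running time in terms of the gap alone.

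**Corollary 12.** *Under assumptions 1–4, every gap $\varepsilon\in(0,1/2]$ can be certified in time $2^{O(\varepsilon^{-K}\log^{3K+1}(1/\varepsilon))}$ times a polynomial. If $g$ is nondegenerate and ETH holds, then time $2^{O(\varepsilon^{-K+\delta})}$ times a polynomial is impossible for every $\delta\in(0,1)$.*

*Proof.* Use Theorem 6 if its guarantee is at most $\varepsilon$. Otherwise, $W=O(\varepsilon^{-K}\log^{3K}(1/\varepsilon))$, and Proposition 7 gives the stated time. For the lower bound, choose $\delta'>0$ with $(1/K+\delta')(K-\delta)\le1-\delta'$. Running a faster scheme with $\varepsilon=W^{-1/K-\delta'}$ would contradict Theorem 10. ∎

Because the upper bounds depend on rank, they also cover entire RO problems with factor-model uncertainty.

**Corollary 13.** *Theorems 6 and 10, Proposition 7 and Corollary 12 also hold for the two-stage robust allocation problem over a polytope $\Xi\subseteq[0,1]^I$ that is given by linear inequalities and spans a space of dimension at most $K$.*

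*Proof.* The cost of an allocation is convex in $\xi$. The problem is therefore (1), with $\mathcal S$ the vertex set of $\Xi$ and $\mathcal P$ the simplex. In fixed dimension, the vertices can be listed in polynomial time. For the lower bounds, take the convex hull of the $K$ constructed scenarios. ∎

The same instances give the improvement of [1] mentioned in the introduction.

**Corollary 14.** *Fix $K\ge1$ and $\delta\in(0,1)$. Under ETH, makespan minimization for $K$-dimensional vector jobs on identical machines has no $(1+\varepsilon)$-approximation scheme with running time $2^{O(\varepsilon^{-K+\delta})}$ times a polynomial.*

*Proof.* In the proof of Theorem 10, the optimal makespan is $Z$ in the satisfiable case and at least $Z+1$ otherwise. We can arrange $Z=O(M^{1/K+\delta'})$ for any $\delta'>0$. Take $\varepsilon=1/(2Z)$, with $\delta'$ as in the proof of Corollary 12. ∎

**Remark 3.** These results bear on the parameters of i-C&CG. For a fixed number $j$ of scenarios, a tolerance of order $W^{-1/j}\log^3W$ is always affordable in polynomial time. The smallest affordable tolerance thus grows as independent scenarios are added. If backtracking reduces the tolerance to $W^{-1/j-\delta}$, then under ETH no time limit of order $2^{W^{1-\delta}}$ suffices on all instances.

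**Remark 4.** The results are asymptotic and concern worst-case master problems. We do not claim that a particular run of i-C&CG meets the hard scenario sets. Problem (3) has $n^{O(K)}$ variables, and we make no claim about its practical performance. We also leave open the complexity of gaps within a factor $W^{o(1)}$ of the threshold that are not covered by Theorem 6.

## Appendix A. Proof of Proposition 1

Among the scenarios, choose a basis $\xi^{s_1},\dots,\xi^{s_k}$ of their span with maximum volume. By Cramer's rule, every scenario is a combination of these with coefficients in $[-1,1]$. Nonnegativity gives $\|a_i\|\le\sum_j\xi_i^{s_j}$. Summing over $i$ proves the first claim.

By assumption 1, $g(t)\ge\rho\max\{1,t\}$ for a constant $\rho>0$. Assumption 4 then gives $\upsilon^\star\ge\rho W/(2\kappa)$. Finally, an allocation with $m$ rooms costs at least $\rho m$, while a single room costs at most $g(0)+\sigma W$. ∎

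## Appendix B. Proof of Proposition 3

We first show that such a partition exists. For $\theta\in(0,1]$, the unit ball of $F$ has a $\theta$-net of size $O(\theta^{-K})$, and its unit sphere has one of size $O(\theta^{1-K})$. Both bounds follow by comparing volumes for a maximal separated set. For the sphere, the disjoint balls of radius $\theta/2$ lie between the radii $1-\theta/2$ and $1+\theta/2$. Since $\operatorname{dist}(a,b)\le\|a-b\|$, the bound for the ball settles the case $h\le1$.

Let $h>1$. Cover the unit ball as above, and consider each shell $h'/2<\|a\|\le h'$, for $h'=2,4,\dots,h$. Write $a=tx$ with $\|x\|=1$. Split the range of $t$ into $\lceil1/\theta\rceil$ equal intervals, and group the directions $x$ by a $(\theta/h')$-net of the sphere.

If $tx$ and $t'x'$ lie in one cell and $t\le t'$, then $t'\le(1+\theta)t$. Since $x\ge0$, this implies $\operatorname{dist}(tx,t'x)\le\theta$. Therefore

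$$
\operatorname{dist}(tx,t'x')\le\theta+t'\|x-x'\|\le3\theta.
$$

The total number of cells is at most $C_1\theta^{-K}h^{K-1}\log(2h)$, for a constant $C_1$. Choose $\theta$ so that this expression equals $N$. If that requires $\theta>1$, use a single cell, whose diameter is at most 1. In both cases, the diameter is $O(\omega(h)N^{-1/K})$.

To compute a partition, choose $N$ centers by farthest-point traversal [14] and assign each point to a nearest center. If the resulting radius is $r>0$, there are $N+1$ points at pairwise distance at least $r$. Every partition into $N$ cells then has a cell of diameter at least $r$, whereas ours have diameter at most $2r$. ∎

## Appendix C. Proof of Proposition 7

Let $\theta$ be a sufficiently small constant multiple of $\varepsilon$. Call job $i$ large if $\|a_i\|>\theta$. By Proposition 1, there are at most $n'=\lceil KW/\theta\rceil$ large jobs.

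For each $m\le\min\{|R|,C_0W\}$, assign the large jobs one at a time in all possible ways. After each job, retain a maximal $(\theta/n')$-separated set of the resulting load tuples in $F^m$, using the maximum norm. At most $(1+2Wn'/\theta)^{Km}=(W/\varepsilon)^{O(W)}$ tuples are retained. Every assignment of the large jobs ends within $\theta$ of a retained one.

For each final tuple, assign the small jobs fractionally so as to minimize the objective of (1). This is a linear program, because $g$ is convex and piecewise linear. Let $\Lambda'$ be the smallest value found, and let $\lambda'$ be a Lipschitz constant of $g$. Then $L=\Lambda'-\lambda'C_0W\theta$ is a valid lower bound.

Fix the load vectors of a solution attaining $\Lambda'$. This imposes at most $Km$ independent equations, in addition to one equation per small job. A basic solution therefore splits at most $Km$ jobs. Assigning these jobs arbitrarily adds $O(Km\theta)$ to the cost. Thus $U-L=O(W\theta)$, and Proposition 1 completes the proof. ∎

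## Appendix D. Proof of Proposition 11

Use the multigraph of Proposition 8 without subdivision. By [19], there is a constant $\beta>0$ for which one can construct, in polynomial time, labels $\psi(e)\in\{0,1\}^K$ with $K=O(\log M)$ and the following property. The sum modulo 2 of the labels of any nonempty set of at most $2\Delta$ edges has at least $\beta K$ ones.

Repeat the construction in Theorem 10 with

$$
\Phi_k(\psi,t)=\psi_k+(\Delta+1)t,\qquad A=(\Delta+1)(\Delta D+1).
$$

Now $Z$ is a constant. The satisfiable case is unchanged.

Call $v$ good if the room containing its anchor has load $Z$ in more than $(1-\beta)K$ scenarios. By (6), that room holds $\deg(v)$ edge jobs, and the weights of its heavy jobs sum to $t_v$. Moreover, the labels of these jobs have the same sum as the labels at $v$ in more than $(1-\beta)K$ coordinates. Hence every edge occurs an even number of times in the two lists together. So the room contains exactly one job from each edge at $v$.

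As before, at least $\gamma M$ vertices are not good in the unsatisfiable case. Each accounts for at least $\beta K$ of $\sum_{r,k}|y_{rk}-Z|$. The total excess over $Z$, averaged over the scenarios, is therefore at least $\beta\gamma M/2$. By (5), $\upsilon^\star$ exceeds $|R|g(T)$ by a constant factor greater than one. ∎
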